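# On the Necessity of a Lower Discount Factor in Pessimistic Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. (2022) proposed that a lower guidance discount factor helps offline reinforcement learning (RL) in two ways: it regularizes pessimistic algorithms, and it can stand in for pessimism. We determine how far each claim can be taken. Suppose the optimal value function has span at most $B$, and the learned model has certified error at most $\varepsilon$ along an optimal policy. We give a closed formula for the worst-case loss of pessimistic value iteration in terms of its penalty weight and its discount. The formula is exact for $B\le1/2$, up to a cap imposed by the reward range, and it identifies the asymptotically optimal tuning for every $B$.

Once the planning horizon reaches $1/\varepsilon$, *every* penalty weight suffers constant normalized loss. Without a penalty, so does *every* discount. Tuned together, they lose only $(4+2\sqrt3+o(1))B\varepsilon$ at long evaluation horizons, against $2B\varepsilon$ for the best possible planner. The same transition occurs in linear MDPs with $N$ i.i.d. samples, at a horizon of order $\sqrt N$ up to logarithms.

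## 1 Introduction

Offline RL must choose a policy from a fixed dataset, in which some actions are barely represented. The usual safeguard is to subtract an uncertainty penalty from the reward (Yu et al., 2020; Jin et al., 2021). Another is to plan with a guidance discount $\gamma$ below the evaluation discount $\gamma_e$. Hu et al. (2022) report large gains from lowering $\gamma$, even in algorithms that are already conservative.

Their bound cannot account for gains of that size. Write $H=1/(1-\gamma)$ and $H_e=1/(1-\gamma_e)$. Their Theorem 3.3 bounds the suboptimality by $aH^2+H_e-H$, where $a$ is a statistical error. The minimizer lies below $H_e$ only if $aH_e>1/2$, and then the minimum exceeds $H_e/2$. So whenever the bound recommends a lower discount, it allows half of the entire value range to be lost. This leaves a basic question open:

*Can a lower discount achieve something that no tuning of the pessimistic penalty can, and by how much?*

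We show that it can, by an unbounded factor, when the optimal value function has bounded span. Table 1 summarizes the answer.

| | $\gamma=\gamma_e$ | best $\gamma$ |
|---|---|---|
| no penalty | $\Omega(1)$ | $\Omega(1)$ |
| best penalty weight | $\Omega(1)$ | $(4+2\sqrt3+o(1))B\varepsilon$ |

*Table 1. Worst-case normalized loss for fixed $B$, as $\varepsilon\to0$ and $\varepsilon H_e\to\infty$.*

The reason is that a penalty of weight $\beta$ lowers values unevenly. A region that pays $\beta\varepsilon$ per step ends up $\beta\varepsilon H$ below a region that pays nothing. Now suppose the model wrongly believes that some uncovered action leads from the first region to the second. That action is charged $\beta$ only once. If $\varepsilon H>1$, a larger penalty therefore makes it *more* attractive. Shortening the horizon removes this feedback.

Section 3 turns this mechanism into matching upper and lower bounds. It also shows that no reward-independent penalty can replace the lower discount. Section 4 proves the separation with sampled data. Its lower bound covers the least-squares algorithm of Hu et al. and refutes the scalar-discount statement of their informal Theorem 3.5.

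### 1.1 Related Works

**Role of Discount Factor.** Petrik and Scherrer (2008) and Jiang et al. (2015) bound the trade-off between discount bias and approximation or estimation error. Jiang et al. (2016) and Lefebvre and Durand (2025) refine such bounds using the span of the optimal value function. Bhamidipaty et al. (2026) give a horizon below which a model cannot be badly exploited. These works do not analyze how the discount interacts with a pessimistic penalty.

The closest work is by Zurek and Chen (2024), who study unpenalized planning with a tabular generative model. They show that the span of the *estimated* bias function cannot be removed from the guarantee for undiscounted planning. They also show that horizon $\sqrt n$, with $n$ samples per pair, gives a guarantee involving only the true span. Our upper bounds follow their idea of controlling the estimated span through the horizon. To our knowledge, the exact loss and the lower bounds against all penalties are new.

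**Conservatism in Offline RL.** Rashidinejad et al. (2021) show that choosing the empirically best arm fails under single-policy coverage. Our example without a penalty is a sequential version of that failure. Uehara and Sun (2022) analyze planning against the worst plausible model. Span constraints are a standard tool in online RL (Bartlett and Tewari, 2009). Zurek et al. (2025) obtain span-based tabular offline guarantees at very long horizons, using quantile clipping and a penalty that depends on the current value estimate. Our lower bounds concern penalties fixed before planning, so they do not apply to that algorithm.

## 2 Preliminaries

We consider finite MDPs with kernel $P$, known rewards $r\in[0,1]$ and initial distribution $\mu_0$. Action sets may depend on the state, and policies are stationary. Throughout, $0\le\gamma\le\gamma_e$ and $0<\gamma_e<1$. The values $V^\pi$ and $V^*$ always refer to $\gamma_e$. The normalized suboptimality is

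$$\mathrm{Loss}(\pi)=(1-\gamma_e)\,\mathbb E_{s\sim\mu_0}\big[V^*(s)-V^\pi(s)\big]\in[0,1].$$

We write $\mathrm{sp}(f)=\max f-\min f$, and $\delta_s$ for a point mass. We often use the inequality $|(P-P')f|\le \mathrm{TV}(P,P')\,\mathrm{sp}(f)$.

**Definition 2.1.** An *instance* is an MDP together with an estimated kernel $\hat P$ and a function $u$ such that $\mathrm{TV}(\hat P(\cdot|s,a),P(\cdot|s,a))\le u(s,a)$ for all $(s,a)$. For $B>0$ and $0<\varepsilon\le 1/2$, the instance belongs to $\mathcal I(B,\varepsilon)$ if

- $\mathrm{sp}(V^*)\le B$, and
- some optimal policy $\pi^*$ has $u(s,\pi^*(s))\le\varepsilon$ for all $s$.

Only one policy needs to be covered. As in Lemma 3.1 of Hu et al., it is covered from every starting state. The span condition always holds with $B=H_e$, and it holds with $B$ equal to the diameter in a communicating MDP.

### 2.1 Pessimistic Offline Algorithms

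**Algorithm 1 (pessimistic value iteration, $\mathrm{PEVI}(\beta,\gamma)$).** For $\beta\ge0$, solve

$$\hat Q=r-\beta u+\gamma\hat P\hat V,\qquad \hat V(s)=\max_a\hat Q(s,a),$$

and return a greedy policy. Our results hold however ties are broken.

**Algorithm 2 (model-based pessimism).** Return a policy maximizing its least $\gamma_e$-discounted value from $\mu_0$, taken over all kernels $P'$ with $\mathrm{TV}(P',\hat P)\le u$ pointwise.

## 3 Theoretical Analysis

### 3.1 Regularization Effect

Define

$$\eta=\beta\varepsilon+B(\gamma_e-\gamma+\gamma\varepsilon),$$

$$\ell(\beta,\gamma)=\max\big\{\eta,\;\; H\eta+\gamma B-\beta,\;\; H(\eta+\gamma B-\beta)\big\}.\tag{1}$$

The first term is the per-step undervaluation of $\pi^*$. The second is the feedback described in the introduction. The third matters only when $\beta<\gamma B$, where the penalty is too small to offset the true span.

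**Theorem 3.1.**

(a) On every instance in $\mathcal I(B,\varepsilon)$, $\mathrm{PEVI}(\beta,\gamma)$ has loss at most $\ell(\beta,\gamma)$.

(b) Let $B\le1/2$ and $0<\Delta<1-B$. There is a communicating four-state instance in $\mathcal I(B,\varepsilon)$ on which every $(\beta,\gamma)$ with $\ell(\beta,\gamma)>\Delta$ has loss $\Delta$. Hence the worst-case loss equals $\ell(\beta,\gamma)$ if $\ell(\beta,\gamma)\le1-B$, and is at least $1-B$ otherwise.

(c) Let $B>1/2$ and $0<\tau\le1/3$, and suppose $B(1-\gamma+\varepsilon)\le\tau^2$. The worst-case loss is at least $\min\{1-2\tau,\ell'\}$. Here $\ell'$ is the larger of the first two terms in (1), with $B$ replaced everywhere by $(1-\tau)B$.

*Proof.* Appendix B.1. ∎

The instance in (b) does not depend on $(\beta,\gamma)$. The lower bound therefore survives tuning by online evaluation.

Let $L(\gamma)$ be the infimum over $\beta$ of the worst-case loss of $\mathrm{PEVI}(\beta,\gamma)$ on $\mathcal I(B,\varepsilon)$.

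**Corollary 3.2.**

(a) If $\varepsilon H\ge1$, then $L(\gamma)\ge\min\{B,1/2\}$.

(b) If $\varepsilon H<1$, then

$$L(\gamma)\le\ell^*:=\frac{B(\gamma_e-\gamma+2\gamma\varepsilon)}{1-\gamma\varepsilon H},$$

using $\beta=\gamma(B+H\ell^*)$. Equality holds if $B\le1/2$ and $\ell^*\le1-B$.

(c) Fix any $B>0$, and let $\varepsilon\to0$ with $(1-\gamma_e)/\varepsilon\to x_e\in[0,\infty)$. Then

$$\frac{\inf_\gamma L(\gamma)}{B\varepsilon}\longrightarrow\begin{cases}\big(1+\sqrt{3-x_e}\big)^2,&x_e<2,\\[2pt] 2x_e/(x_e-1),&x_e\ge2.\end{cases}$$

The first limit is attained at $1-\gamma=(1+\sqrt{3-x_e})\varepsilon$, and the second at $\gamma=\gamma_e$.

*Proof.* Appendix B.2. ∎

In this limit, a lower discount is useless for $\varepsilon H_e\le1/2$, helpful for $1/2<\varepsilon H_e<1$, and indispensable for $\varepsilon H_e\ge1$.

Formula (1) also shows how the two parameters interact. Take $x_e=0$, fix $\beta>2B$, and put $1-\gamma=x\varepsilon$. For fixed $x>(\beta+B)/(\beta-2B)$, we get $\ell=(\beta+B+xB+o(1))\varepsilon$. For fixed $x$ below this value, $\ell$ stays bounded away from zero. The best discount thus lies next to a cliff, and it rises with the penalty weight and with the accuracy of the model. Hu et al. observed the corresponding trends for TD3+BC in their Figures 2 and 4. That algorithm differs from PEVI, so the agreement is only qualitative.

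A standard argument supplies the benchmark.

**Proposition 3.3.** Algorithm 2 has loss at most $2\gamma_eB\varepsilon$ on $\mathcal I(B,\varepsilon)$. If $B(1-\gamma_e+2\gamma_e\varepsilon)\le1$, no planner with input $(\hat P,u,r,\mu_0)$ has a smaller worst-case expected loss.

*Proof.* Appendix B.3. ∎

At long horizons, lowering the discount therefore takes PEVI from constant loss to within a factor $2+\sqrt3$ of the best planner.

### 3.2 Pessimistic Effect

Without a penalty, (1) gives $\ell(0,\gamma)=HB(\gamma_e+\gamma\varepsilon)\ge\gamma_eB$. So no scalar discount makes the loss vanish with $\varepsilon$ under single-policy coverage.

Under uniform coverage, the choice $\gamma=(1-\varepsilon)\gamma_e$ of Hu et al. does work. Even there, its role cannot be taken over by a more elaborate penalty.

**Theorem 3.4.** Consider the instances of $\mathcal I(B,\varepsilon)$ with $u\equiv\varepsilon$, where $B\varepsilon\le1/2$.

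(a) $\mathrm{PEVI}(0,\gamma)$ has loss at most $B(\gamma_e-\gamma+3\varepsilon+2\varepsilon^2H)$. For $\gamma=(1-\varepsilon)\gamma_e$, this is at most $6B\varepsilon$.

(b) Replace $\beta u$ in Algorithm 1 by any real function $\Gamma(s,a)$ determined by $(\hat P,u,\mu_0,B,\gamma,\gamma_e)$. The worst-case loss is at least $\frac14\min\{1,\gamma B\varepsilon^2H\}$, already with two states and two actions.

*Proof.* Appendix B.4. ∎

Part (a) is a total-variation analogue of the $\sqrt n$-horizon result of Zurek and Chen (2024). Part (b) shows that its $\varepsilon^2H$ term is unavoidable. As $B\varepsilon\to0$, every reward-independent penalty needs $H=O(1/\varepsilon)$ to achieve loss $O(B\varepsilon)$.

## 4 Results for Linear MDPs

We now let the model error come from data. Suppose $P(s'|s,a)=\phi(s,a)^\top M\psi(s')$, with known features $\phi\in\mathbb R^d$ and $\psi\in\mathbb R^l$. The dataset consists of $N$ i.i.d. transitions, whose state-action pairs have law $\rho$ and features $\phi_i$. Let

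$$\Sigma_{\mathcal D}=\frac1N\sum_i\phi_i\phi_i^\top,\qquad\Lambda=I+N\Sigma_{\mathcal D}.$$

We use the coverage condition of Hu et al., applied to $\pi^*$:

$$\Sigma_{\pi^*,s}:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi^*}\big[\phi(s_t,a_t)\phi(s_t,a_t)^\top\mid s_0=s\big]\preceq c^\dagger\Sigma_{\mathcal D}\quad\text{for all }s.\tag{2}$$

Appendix A defines the maximum-likelihood (MLE) and least-squares versions of PEVI.

**Theorem 4.1.** Let $\mathrm{sp}(V^*)\le B$ and $\xi\in(0,1)$. Set

$$\zeta=2dl\log(N+1)+2\log(1/\xi)+4d+3,\qquad u=\sqrt\zeta\,\|\phi\|_{\Lambda^{-1}},\qquad \varepsilon=\sqrt{c^\dagger d\zeta/N}.$$

With probability at least $1-\xi$, if (2) holds and $1-\gamma\ge4\varepsilon$, then the MLE version of $\mathrm{PEVI}(4B,\gamma)$ has loss at most $B(\gamma_e-\gamma+8\varepsilon)$. For $\varepsilon\le1/4$ and $1-\gamma=\max\{1-\gamma_e,4\varepsilon\}$, this is at most $12B\varepsilon$.

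*Proof.* Appendix B.5. ∎

The rate is $\tilde O\big(B\sqrt{c^\dagger d^2l/N}\big)$ at every evaluation horizon. For comparison, the best normalized guarantee from Theorem 3.3 of Hu et al. has order $\min\{1,H_e\sqrt{c^\dagger d^3/N}\}$, up to logarithms. The next theorem shows that the restriction on $\gamma$ is necessary.

**Theorem 4.2.** There is a three-state linear MDP with $d=5$, $l=3$, transition probabilities in $\{0,\frac12,1\}$, and $\mathrm{sp}(V^*)=\frac12$ for every $\gamma_e$, that has the following property. For each $N\ge10^4$, there are a law $\rho$ and an event of probability at least $1/30$ on which (2) holds with $c^\dagger=10$ for every $\gamma$. On this event, PEVI with penalty $b\|\phi\|_{\Lambda^{-1}}$ has loss $1/4$ in all of these cases:

(a) the MLE version, for every $b\ge0$ and every $H\ge6\sqrt N$;

(b) the least-squares version, for every $b\ge0$ and every $H\in[6\sqrt N,\,N/100]$;

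(c) the MLE version, for $b=0$ and every $\gamma>1/2$.

*Proof.* Appendix B.6. ∎

On this MDP, the MLE version has loss $O(\sqrt{\log N/N})$ with high probability at a horizon of order $\sqrt{N/\log N}$. At any horizon of at least $6\sqrt N$, it has constant expected loss, whatever the penalty weight.

The example also meets the regularity assumption of Hu et al. with $\tilde p=1/2$, and their population coverage coefficient satisfies $c^\ddagger\le8$. Their informal Theorem 3.5 asserts vanishing suboptimality, with high probability, for a scalar discount tending to $\gamma_e$ and no penalty. Part (c) contradicts this for $\gamma_e>1/2$ and $\xi<1/30$. The algorithm in their appendix lets the discount vary with $(s,a)$, and we make no claim about it.

## 5 Conclusion

A penalty and a lower discount do different jobs. The penalty protects against uncovered actions, and the discount limits the artificial value differences that the penalty creates. At long horizons neither suffices alone, while together they are optimal up to a constant.

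Our exact constants concern worst-case models with total-variation certificates. Our sampled results locate the transition up to a logarithm in fixed dimension. Three questions remain. (i) How does the critical horizon depend on $d$? (ii) Does the collapse persist when every policy mixes quickly? (iii) Does Theorem 4.1 have an analogue for least squares?

## A Algorithm Details

**MLE version.** Let $\mathcal M$ consist of the functions $\mu=M\psi$ for which $P_\mu=\phi^\top\mu$ is a transition kernel and $\|\mu(E)\|_2\le\sqrt d$ for every set of states $E$. Here $\mu(E)=\sum_{s'\in E}\mu(s')$. This is the usual normalization for linear MDPs, and we assume that the true model satisfies it. The set $\mathcal M$ is convex and compact, with dimension at most $dl$. We run Algorithm 1 with $\hat P=P_{\hat\mu}$, where $\hat\mu$ maximizes the likelihood over $\mathcal M$.

**Least-squares version.** This is the version analyzed by Hu et al., with their ridge parameter $\lambda=1$. It iterates

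$$v=\Lambda^{-1}\sum_i\phi_i\big(r_i+\gamma\hat V(s_i')\big),\qquad \hat Q=\phi^\top v-b\|\phi\|_{\Lambda^{-1}},\qquad \hat V=\max_a\hat Q.$$

## B Additional Lemmas and Proofs

Write $V^*=h+gH_e$, where $g$ is a scalar and $\min h=0$. Then $0\le h\le B$, and the Bellman equation becomes

$$r+\gamma_ePh-h\le g,\quad\text{with equality along }\pi^*.\tag{3}$$

We use $h$ as a shaping potential in the sense of Ng et al. (1999).

**Lemma B.1.** Let $R=r-\beta u+\gamma\hat Ph-h$.

(i) If $R\le g+\eta_+$ everywhere, then $\hat V\le h+H(g+\eta_+)$.

(ii) If $R\ge g-\eta_-$ along $\pi^*$, then $\hat V\ge h+H(g-\eta_-)$.

(iii) Suppose $\hat V\ge h+H(g-\eta_-)$, and $r+\gamma P\hat V\ge\hat V-\omega$ at every greedy pair. Then every greedy policy has loss at most $\eta_-+\omega$.

*Proof.* The functions in (i) and (ii) are respectively a supersolution and a subsolution of the monotone contraction defining $\hat V$.

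For (iii), put $m=H(g-\eta_-)$, so that $\hat V\ge m$. Along a greedy policy $\hat\pi$,

$$r+\gamma_eP\hat V\ge\hat V+(\gamma_e-\gamma)m-\omega.$$

Iterating this inequality gives

$$V^{\hat\pi}\ge\hat V+H_e\big((\gamma_e-\gamma)m-\omega\big)\ge h+H_e\big((1-\gamma)m-\omega\big)=V^*-H_e(\eta_-+\omega).\qquad∎$$

### B.1 Proof of Theorem 3.1

**1. Upper bound.** Let $D=\mathrm{TV}(\hat P,P)$, so $D\le\min\{u,1\}$ pointwise. By (3) and $h\ge0$,

$$R\le g+\gamma BD-\beta u\le g+(\gamma B-\beta)_+.\tag{4}$$

Along $\pi^*$ we have $R\ge g-(\gamma_e-\gamma)B-\gamma\varepsilon B-\beta\varepsilon=g-\eta$. Parts (i) and (ii) of Lemma B.1 give

$$\mathrm{sp}(\hat V)\le\sigma:=B+H\big(\eta+(\gamma B-\beta)_+\big).$$

At a greedy pair,

$$\hat V-r-\gamma P\hat V=\gamma(\hat P-P)\hat V-\beta u\le(\gamma\sigma-\beta)_+.$$

By part (iii), the loss is at most $\eta+(\gamma\sigma-\beta)_+$. This equals (1), because $1+\gamma H=H$.

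**2. The hard instance.** For (b), set $\nu=1$ and $g=1-B$. For (c), set $\nu=\tau/B$ and $g=1-2\tau$. Let $0<\Delta<g$. The states are $z,y,p,q$, and the initial state is $z$.

| state, action | reward | $P$ | $\hat P$ | $u$ |
|---|---|---|---|---|
| $z$, main | $g-\gamma_e\nu B$ | $(1-\nu)\delta_z+\nu\delta_y$ | $(1-\varepsilon)P+\varepsilon\delta_z$ | $\varepsilon$ |
| $y$, main | $g+(1-\gamma_e)B$ | $\delta_y$ | $(1-\varepsilon)P+\varepsilon\delta_z$ | $\varepsilon$ |
| $p$, main | $g+(1-\gamma_e(1-\nu))B$ | $(1-\nu)\delta_p+\nu\delta_q$ | $P$ | $0$ |
| $q$, main | $g$ | $\delta_q$ | $P$ | $0$ |
| $z$, safe | $g-\Delta$ | $\delta_z$ | $P$ | $0$ |
| $z$, bait | $g-\Delta$ | $\delta_z$ | $\delta_p$ | $1$ |
| $p$, twin | as for main | as for main | $\delta_p$ | $1$ |
| any $s$, reset | $0$ | $(1-\nu)\delta_s+\nu\,\mathrm{Unif}$ | $\delta_z$ | $1$ |

In both cases $g\ge\nu B$ and $g+(1-\gamma_e+\gamma_e\nu)B\le1$, so the rewards lie in $[0,1]$. The reset actions make the MDP communicating.

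Set $h(z)=h(q)=0$ and $h(y)=h(p)=B$. Then (3) holds, with equality for the main actions. For reset, its left side is at most $\nu B\le g$. Hence $V^*=h+gH_e$, the main actions are optimal, and the instance lies in $\mathcal I(B,\varepsilon)$.

At $z$, reset has a strictly smaller $\hat Q$-value than safe. So if main is not greedy at $z$, the returned policy uses only safe and bait there. It then stays at $z$ forever and has loss exactly $\Delta$.

**3. The values when main is greedy at $z$.** Assume that main is greedy at $z$. Put $\gamma'=\gamma(1-\varepsilon)$ and $k=\hat V(y)-\hat V(z)$. Then

$$k\ge\hat Q(y,\text{main})-\hat Q(z,\text{main})=(1-\gamma_e(1-\nu))B+\gamma'(1-\nu)k,\tag{5}$$

so $k>0$. Since $\hat Q(y,\text{reset})=\hat Q(z,\text{reset})\le\hat V(z)<\hat V(y)$, main is greedy at $y$ too. Thus (5) is an equality. Solve it for $k$ and substitute into

$$(1-\gamma)\hat V(z)=g-\gamma_e\nu B-\beta\varepsilon+\gamma'\nu k.$$

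The result is

$$\hat V(z)=H(g-\eta_\kappa),\qquad \eta_\kappa=\beta\varepsilon+\kappa B(\gamma_e-\gamma'),\qquad \kappa=\frac{\nu}{1-\gamma'(1-\nu)}.$$

Following main from $p$ and $q$ in the penalized model shows that

$$\hat V(p)-gH\ge\frac{1-\gamma_e(1-\nu)}{1-\gamma(1-\nu)}B\ge\kappa B.\tag{6}$$

When $\nu=1$, repeating twin also gives

$$\hat V(p)-gH\ge H(B-\beta).\tag{7}$$

**4. Comparison with safe and bait.** Under the same assumption, $\hat Q(z,\text{safe})\le\hat V(z)$ and $\hat Q(z,\text{bait})\le\hat V(z)$. These inequalities read

$$\Delta\ge\eta_\kappa,\qquad \Delta\ge H\eta_\kappa-\beta+\gamma\big(\hat V(p)-gH\big).\tag{8}$$

In case (b), $\kappa=1$, and (6)–(8) give $\Delta\ge\ell(\beta,\gamma)$. So main is not greedy when $\Delta<\ell(\beta,\gamma)$, and Step 2 proves (b).

In case (c),

$$1-\gamma'(1-\nu)\le1-\gamma+\varepsilon+\nu\le(1+\tau)\nu,$$

so $\kappa\ge1-\tau$. Now (6) and (8) give $\Delta\ge\ell'$. Thus every positive $\Delta<\min\{1-2\tau,\ell'\}$ occurs as a loss. ∎

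### B.2 Proof of Corollary 3.2

The second term of (1) equals

$$\beta(\varepsilon H-1)+\gamma B+HB(\gamma_e-\gamma+\gamma\varepsilon).$$

(a) If $\varepsilon H\ge1$, then $\gamma\ge1/2$, and this term is at least $2\gamma B\ge B$ for every $\beta$. The classes $\mathcal I(B,\varepsilon)$ increase with $B$, so we may apply Theorem 3.1(b) with span $\min\{B,1/2\}$.

(b) If $\varepsilon H<1$, the first term increases with $\beta$ and the second decreases. Both equal $\ell^*$ at $\beta=\gamma(B+H\ell^*)$. Since this $\beta$ is at least $\gamma B$, the third term is no larger there. So $\ell^*$ is the minimum over $\beta$ both of $\ell$ and of the larger of its first two terms. Theorem 3.1 finishes the proof.

(c) Put $x=(1-\gamma)/\varepsilon$. By (a), only $x>1$ matters. There,

$$\frac{\ell^*}{B\varepsilon}=\frac{x\big(x-(1-\gamma_e)/\varepsilon+2\gamma\big)}{x-\gamma}\longrightarrow f(x)=(x-1)+4-x_e+\frac{3-x_e}{x-1}.$$

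The convergence is uniform on compact subsets of $(1,\infty)$. The left side is at least $x-(1-\gamma_e)/\varepsilon$ and at least $2\gamma x/(x-\gamma)$, so near-minimizers stay in such a subset. Subject to $x\ge x_e$, the function $f$ is minimized at $1+\sqrt{3-x_e}$ if $x_e<2$, and at $x_e$ otherwise. This proves (c) for $B\le1/2$, and the upper bound for every $B$.

For $B>1/2$, fix $\tau$. If $B(1-\gamma+\varepsilon)\le\tau^2$, Theorem 3.1(c) gives $L(\gamma)\ge\min\{1-2\tau,(1-\tau)\ell^*\}$. For all other $\gamma$, Theorem 3.1(b) with span $1/2$ gives $L(\gamma)\ge(\gamma_e-\gamma)/2$, which stays bounded away from zero. Let $\varepsilon\to0$ and then $\tau\to0$. ∎

### B.3 Proof of Proposition 3.3

Every kernel $P'$ considered by Algorithm 2 is within $2\varepsilon$ of $P$ along $\pi^*$. Hence $r+\gamma_eP'V^*\ge V^*-2\gamma_eB\varepsilon$ there, and the value of $\pi^*$ under $P'$ is at least $V^*-2\gamma_eB\varepsilon H_e$. The returned policy has at least the same worst-case value from $\mu_0$. Since $P$ is one of the kernels considered, the upper bound follows.

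For the lower bound, take states $0$ and $1$, with $K$ actions each. Let $r(0)=0$ and $r(1)=B(1-\gamma_e+2\gamma_e\varepsilon)$. Every action keeps the current state with probability $1-2\varepsilon$ and otherwise redraws it. Under $\hat P$ the redraw is uniform. Under $P$ it gives state $1$ for a hidden action $j$, and state $0$ for every other action.

Then $u\equiv\varepsilon$ is valid, $\mathrm{sp}(V^*)=B$, and every wrong action has Bellman gap $2\gamma_eB\varepsilon$. A policy $\pi$ therefore loses at least $2\gamma_eB\varepsilon\,(1-\pi(j|0)-\pi(j|1))$. The planner's input does not depend on $j$. Averaging over $j$ gives $2\gamma_eB\varepsilon(1-2/K)$, and we let $K\to\infty$. ∎

### B.4 Proof of Theorem 3.4

(a) Lemma B.1 applies with $\eta_+=B\varepsilon$ and $\eta_-=B(\gamma_e-\gamma+\varepsilon)$. As $H(\gamma_e-\gamma)\le1$, it gives $\mathrm{sp}(\hat V)\le2B(1+\varepsilon H)$. Now use part (iii) with $\omega=2B\varepsilon(1+\varepsilon H)$.

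(b) We may assume $\gamma>0$. Take states $1$ and $2$, uniform $\mu_0$, and actions stay and cross. Under $\hat P$, stay keeps the state and cross switches it with probability $\varepsilon$. This fixes the numbers $t_i=\Gamma(i,\text{stay})$ and $c_i=\Gamma(i,\text{cross})$.

Let $0<\Delta<\frac12\min\{1,\gamma B\varepsilon^2H\}$. Suppose that the loss is below $\Delta/2$ on each of the following three instances.

*Instances $i=1,2$.* Let $j$ be the other state. The rewards of (stay, cross) are $(1,0)$ at $j$ and $(1-B\varepsilon,\,1-B\varepsilon-\Delta)$ at $i$. Under $P$, the pair $(i,\text{stay})$ switches state with probability $\varepsilon$, and all other pairs keep the state. Then $V^*(j)=H_e$ and

$$0\le H_e-V^*(i)\le\frac{B\varepsilon}{1-\gamma_e(1-\varepsilon)}\le B,$$

so the instance is in the class.

Since $V^*(i)\ge H_e(1-B\varepsilon)$, playing cross at $i$ loses at least $\Delta/2$. So stay must be greedy at $i$. This gives $\hat V(i)=H(1-B\varepsilon-t_i)$, while $\hat V(j)\ge H(1-t_j)$. Comparing the two actions at $i$ yields

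$$c_i-t_i\ge\gamma\varepsilon H(B\varepsilon+t_i-t_j)-\Delta.$$

Adding the inequalities for $i=1,2$ gives

$$c_1+c_2-t_1-t_2\ge2\gamma B\varepsilon^2H-2\Delta>2\Delta.\tag{9}$$

*Instance $0$.* All pairs keep the state under $P$. Cross has reward $1$ and stay has reward $1-\Delta$, so the span is zero. Cross must be greedy at both states. Adding its two Bellman equations gives $\hat V(1)+\hat V(2)=H(2-c_1-c_2)$. Also $\hat V(i)\ge H(1-\Delta-t_i)$. Hence $c_1+c_2-t_1-t_2\le2\Delta$, contradicting (9). ∎

### B.5 Proof of Theorem 4.1

**1. The function $u$ bounds the model error.** We combine an exponential-moment argument (Zhang, 2006) with the shrinking argument of Blum and Kalai (1999). Condition on the sampled state-action pairs. Let $D_i(\mu)$ be the total variation between $P_\mu$ and $P$ at the $i$-th pair, and set

$$Z(\mu)=\prod_{i=1}^N\sqrt{\frac{P_\mu(s_i'|s_i,a_i)}{P(s_i'|s_i,a_i)}}\;e^{D_i(\mu)^2/2}.$$

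Two distributions at total variation $D$ have Hellinger affinity at most $\sqrt{1-D^2}\le e^{-D^2/2}$. So $\mathbb EZ(\mu)\le1$. Let $\varpi$ be the uniform probability measure on $\mathcal M$ within its affine hull. By Markov's inequality, $\int Z\,d\varpi\le1/\xi$ with probability at least $1-\xi$.

Put $\alpha=1/(N+1)$. The subset $(1-\alpha)\hat\mu+\alpha\mathcal M$ has measure at least $\alpha^{dl}$. On it, $P_\mu\ge(1-\alpha)\hat P$ and $D_i(\mu)^2\ge D_i(\hat\mu)^2-2\alpha$. The likelihood of $\hat P$ is at least that of $P$, and $(1-\alpha)^N\ge e^{-1}$. Therefore $Z\ge\exp\big(\frac12\sum_iD_i(\hat\mu)^2-\frac32\big)$ on this subset. It follows that

$$\sum_iD_i(\hat\mu)^2\le\zeta-4d.$$

For a set of states $E$, let $v=\hat\mu(E)-\mu^\circ(E)$, where $\mu^\circ$ is the true model. Then $\|v\|_2^2\le4d$ and $|\phi_i^\top v|\le D_i(\hat\mu)$, so $\|v\|_\Lambda^2\le\zeta$. By Cauchy–Schwarz, $|\phi^\top v|\le u$ at every pair. Maximizing over $E$ gives $\mathrm{TV}(\hat P,P)\le u$.

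**2. The span of $\hat V$.** By Jensen's inequality and (2), for every $s$,

$$(1-\gamma)\sum_t\gamma^t\,\mathbb E_{\pi^*}[u(s_t,a_t)\mid s_0=s]\le\sqrt{\zeta\,\mathrm{tr}(\Sigma_{\pi^*,s}\Lambda^{-1})}\le\varepsilon.$$

Let $\hat\sigma=\mathrm{sp}(\hat V)$ and $W=\hat V-h$. Along $\pi^*$, the Bellman equation for $\hat V$ and (3) give

$$W\ge g-(\gamma_e-\gamma)B-(4B+\hat\sigma)u+\gamma PW.$$

Iterating yields $W\ge H(g-\eta_-)$, where $\eta_-=(\gamma_e-\gamma)B+(4B+\hat\sigma)\varepsilon$. By (4) and Lemma B.1(i), $W\le Hg$. Since $\varepsilon H\le1/4$,

$$\hat\sigma\le B+H\eta_-\le2B+(4B+\hat\sigma)/4.$$

Thus $\hat\sigma\le4B=\beta$. Lemma B.1(iii) now applies with $\omega=0$, and $\eta_-\le B(\gamma_e-\gamma+8\varepsilon)$. ∎

### B.6 Proof of Theorem 4.2

**1. The MDP.** The states are $z,q,p$, the initial state is $z$, and $\psi$ is one-hot.

| state, action | $\phi$ | reward | $P$ | $\rho$ |
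|---|---|---|---|---|
| $z$, main | $e_1$ | $1/2$ | $\delta_z$ | $1/8$ |
| $q$, main | $e_2$ | $1/2$ | $\delta_q$ | $3/4-2/N$ |
| $p$, main | $e_3$ | $1$ | $\delta_q$ | $1/8$ |
| $z$, bait | $e_1+e_4$ | $1/4$ | $\delta_z$ | $0$ |
| $q$, $+$ | $e_5+e_4/2$ | $0$ | $(\delta_z+\delta_p)/2$ | $1/N$ |
| $q$, $-$ | $e_5-e_4/2$ | $1/4$ | $(\delta_z+\delta_p)/2$ | $1/N$ |

The rows of $M$ are $\delta_z,\ \delta_q,\ \delta_q,\ 0,\ (\delta_z+\delta_p)/2$. The reward is linear, with parameter $(\frac12,\frac12,1,-\frac14,\frac18)$.

Equation (3) holds with $g=1/2$, $h(p)=1/2$ and $h(z)=h(q)=0$, and the main actions are optimal. Playing bait at $z$ has loss $1/4$. It therefore suffices to show that main is not greedy at $z$.

**2. The event.** Let $n_s$ count the samples of $(s,\text{main})$. We require three things:

- action $+$ is sampled exactly once and leads to $p$;
- action $-$ is sampled exactly once and leads to $z$;
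- $N/10\le n_z\le N/6$, $n_p\ge N/10$ and $n_q\ge2N/3$.

The first two hold together with probability

$$\frac{N(N-1)}{4N^2}\Big(1-\frac2N\Big)^{N-2}\ge\frac{1-1/N}{4e^2}>0.0338.$$

By Hoeffding's inequality, the third fails with probability at most $4e^{-N/800}<0.0001$. So the event has probability at least $1/30$.

On this event,

$$\Lambda=\mathrm{diag}(n_z+1,\ n_q+1,\ n_p+1,\ 3/2,\ 3).$$

Every feature second-moment matrix of $\pi^*$ is at most $\mathrm{diag}(1,1,1,0,0)$. This matrix is at most $10\Sigma_{\mathcal D}$ and at most $8\,\mathbb E_\rho[\phi\phi^\top]$, which proves both coverage claims.

The width $\|\phi\|_{\Lambda^{-1}}$ of bait is at most $1$. The main actions have widths $w_s=(n_s+1)^{-1/2}$, with

$$w_z\ge\sqrt{5/N},\qquad w_q\le\sqrt{3/(2N)},\qquad w_p\le1.$$

Suppose from now on that main is greedy at $z$, and write $G=\hat V(p)-\hat V(z)$.

**3. The MLE version.** Replace the fourth row of $M$ by $\delta_p-\delta_z$. The resulting model lies in $\mathcal M$ and has likelihood one. Its spectral norm is at most $\sqrt3$, so it also meets the normalization of Hu et al. Likelihood one determines the transition at every observed feature, and these features span $\mathbb R^5$. Hence this model is the unique MLE. It sends bait to $p$, so

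$$\hat Q(z,\text{bait})-\hat Q(z,\text{main})\ge\gamma G-\tfrac14-b.\tag{10}$$

We have $\hat V(z)=H(\frac12-bw_z)$, $\hat V(q)\ge H(\frac12-bw_q)$ and $\hat V(p)=1-bw_p+\gamma\hat V(q)$. Since $\sqrt5-\sqrt{3/2}>1$,

$$G\ge\tfrac12+b\big(H/\sqrt N-1\big).$$

The right side of (10) is positive if $b=0$ and $\gamma>1/2$. It is also positive for every $b\ge0$ if $H\ge6\sqrt N$, because then $\gamma>0.99$. This contradiction proves (a) and (c).

**4. The least-squares version.** Put $a_s=n_s/(n_s+1)$, $Y_+=\gamma\hat V(p)$ and $Y_-=\frac14+\gamma\hat V(z)$. The regression weights are

$$v_1=a_z\big(\tfrac12+\gamma\hat V(z)\big),\qquad v_2=a_q\big(\tfrac12+\gamma\hat V(q)\big),\qquad v_3=a_p\big(1+\gamma\hat V(q)\big),$$

$$v_4=\frac{Y_+-Y_-}3,\qquad v_5=\frac{Y_++Y_-}3.$$

For each of the six pairs, the coefficients of $\hat V$ in $\phi^\top v$ are nonnegative and sum to at most $\gamma$. The iteration is therefore a contraction. At its fixed point,

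$$\hat Q(z,\text{bait})-\hat Q(z,\text{main})\ge v_4-b=\tfrac13\big(\gamma G-\tfrac14\big)-b.\tag{11}$$

Let $H_s=1/(1-\gamma a_s)$. Since $n_s\ge N/10\ge10H$, we have $H/1.1\le H_s\le H$. Put $J=a_zH_z/2$, so $J\le H/2$. Then $\hat V(z)=J-bH_zw_z$. As $n_q\ge n_z$, we also have $\hat V(q)\ge J-bHw_q$. Using $\hat V(p)=v_3-bw_p$ and $H\ge6\sqrt N$, we obtain

$$\begin{aligned}G&\ge a_p-J/H_p+b\,(H_zw_z-Hw_q-1)\\&\ge0.99-0.55+b\Big(6\big(\sqrt5/1.1-\sqrt{3/2}\big)-1\Big)\\&\ge0.44+3.8\,b.\end{aligned}$$

Since $\gamma>0.99$, the right side of (11) is positive for every $b\ge0$. This contradiction proves (b). ∎
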